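\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}{\noindent{\bf Proof.}\;}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\nabla}
\newcommand{\p}{\partial}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\mdiv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Shape Optimization for Navier--Stokes Flow at Infinite Reynolds Number: Circular Vortices and the Inscribed Disc}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\; We study shape design for the planar stationary Navier--Stokes equations with no-slip walls, as the viscosity $\alpha$ and the body force $\alpha f$ tend to zero together. The fluid domains have no holes and may vary with $\alpha$ inside a bounded set. The state need not be unique. If $\curl f\ge0$, every limit with a nonnegative stream function is a sum of explicit circular vortices on disjoint discs. For $\curl f=1$ we also obtain bounds for all steady states, with no sign condition. The limiting enstrophy falls short of that of the disc of equal area by an amount at least linear in the inradius deficit. In a nearly circular design region, the largest limiting enstrophy equals that of the inscribed disc to first order. Consequently, the optimal enstrophy has a linear Eulerian derivative at the disc for every $\alpha>0$, while its inviscid upper limit has a nonlinear one, given by a max--min formula.\\[6pt]
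\textbf{Keywords.}\; shape optimization; Navier--Stokes equations; vanishing viscosity; Eulerian derivative; continuous Steiner symmetrization; isoperimetric inequality.\\[6pt]
\textbf{AMS subject classifications.}\; 35Q30, 49Q10, 76D05, 76D55.

\section{Introduction}

Which steady flows can be produced by choosing the shape of a container, when the Reynolds number is very large? Does the shape gradient still describe how the cost responds to a change of shape? We address these questions for planar flows stirred by a body force.

Gao, Ma and Zhuang \cite{GMZ} computed shape gradients of a tracking cost and of the enstrophy for stationary Navier--Stokes flow. At their smallest viscosity, their algorithm recovers a circular boundary but not an elliptic one, and they leave large Reynolds numbers for further research. Up to a gradient (and an evident misprint), their test force is the viscosity $\alpha$ times a fixed field. With this scaling the enstrophy stays bounded as $\alpha\to0$, so the limit is an Euler flow that \emph{keeps the no-slip condition}. This overdetermined limit is our starting point. We work in domains without holes, whereas their test domain is an annulus.

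Circular vortices in inertia-dominated flow are known in low Prandtl number convection as \emph{flywheels}, from computations and asymptotic models \cite{JMW,BC}. The viscous constraint on closed streamlines is due to Prandtl and Batchelor \cite{Ba}. Rigorous work on it includes constructions in a disc or annulus \cite{FGLT} and a selection principle for classical inviscid limits \cite{GXX}. For the Euler equations, circular symmetry is known when the vorticity has one sign \cite{GPSY}, or when the flow is regular and its stagnation points are restricted \cite{HN,Ru,WZ}. The closest result is that of Wang and Zhan \cite{WZ}: a $C^2$ no-slip Euler flow in a simply connected $C^2$ domain, with exactly one interior stagnation point, is circular. Compactly supported Euler flows need not be circular in general \cite{EFRS,EF}. These symmetry theorems do not apply to our limits, whose velocity is a priori only in $H^1$, whose vorticity changes sign, and which may have infinitely many eddies.

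We prove three results.
\begin{itemize}
\item[(i)] If $\curl f\ge0$, every limit with a nonnegative stream function is a packing of flywheels (Theorem \ref{th:fly}). For $\curl f=1$, the tracking problem over states with nonnegative stream function therefore converges to a circle packing problem (Corollary \ref{co:track}).
\item[(ii)] If $\curl f=1$, the limiting enstrophy of \emph{arbitrary} steady states satisfies an isoperimetric inequality with a linear remainder. For a design region close to a disc, its optimal value is given to first order by the inradius alone (Theorem \ref{th:iso}).
\item[(iii)] If $\curl f=1$, the Eulerian derivative of the optimal enstrophy at the disc is proportional to the mean normal displacement for every $\alpha>0$. In the limit, the mean is replaced by a max--min (Theorem \ref{th:der}). Thus shape differentiation does not commute with the inviscid limit.
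\end{itemize}

For (i) we use Brock's symmetrization \cite{Br}, as in \cite{WZ}. The new point is that the Prandtl--Batchelor law gives the first variation a sign, although the vorticity need not be a single function of the stream function. For (ii) we combine the Pohozaev identity with the isoperimetric inequality, an idea of P.-L.~Lions \cite{Li}. His argument needs vorticity of one sign. We show that near a flywheel the region with the unfavourable sign is dominated by the rest. The inequality without remainder is the Saint-Venant inequality for clamped plates of Ashbaugh, Bucur, Laugesen and Leylekian \cite{ABLL}. The linear remainder is false for each fixed $\alpha>0$.

Section 2 collects the geometric tools and formulates the problem. Section 3 describes the limit flows. Sections 4, 5 and 6 contain (i), (ii) and (iii), respectively.

\section{Preliminaries and statement of the problem}

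\subsection{Elements of symmetrization}

We write $B_r$ for the open disc of radius $r$ about the origin, $\rho(W)$ for the inradius of an open set $W$, and $n$ for the outer normal of a Jordan curve.

We use the following properties of the continuous Steiner symmetrization $u\mapsto u^\tau$, $\tau\ge0$, in a given direction. They are proved in \cite{Br}; for (S4) see Theorems 6.1 and 6.2 there.

\begin{lemma}\label{le:brock}
Let $u,v\ge0$ be Lipschitz functions on $\R^2$ supported in $B_R$.
\begin{itemize}
\item[\rm(S1)] If $u\le v$, then $u^\tau\le v^\tau$. Moreover $\int u^\tau=\int u$.
\item[\rm(S2)] $(G\circ u)^\tau=G\circ u^\tau$ if $G$ is continuous and nondecreasing with $G(0)=0$.
\item[\rm(S3)] $u^\tau$ vanishes outside $B_R$, $|u^\tau-u|\le R\,\mathrm{Lip}(u)\,\tau$, and $\int|\n u^\tau|^2\le\int|\n u|^2$.
\item[\rm(S4)] Suppose that $u\in C^1$ and $\int|\n u^\tau|^2=\int|\n u|^2+o(\tau)$ for every direction. Then $\{\n u\neq0\}$ is a union of at most countably many disjoint annuli $\{r_k<|x-z_k|<R_k\}$, $r_k\ge0$. On each of them $u$ is a strictly decreasing function of $|x-z_k|$.
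\end{itemize}
\end{lemma}

We also need Bonnesen's inequalities \cite{Os}. If a rectifiable Jordan curve of length $L$ bounds a domain with area $A$, inradius $\rho$ and circumradius $R$, then
\begin{equation}\label{bonn}
A\le\rho L-\pi\rho^2,\qquad \pi^2(R-\rho)^2\le L^2-4\pi A .
\end{equation}
The first part of the next lemma is Talenti's argument \cite{Ta}.

\begin{lemma}\label{le:tal}
Let $W$ be bounded and open, and let $0\le T\in H^1_0(W)$. Assume that $\int\n T\cdot\n G(T)\le\int G(T)$ for all nondecreasing Lipschitz $G$ with $G(0)=0$. Then the decreasing rearrangement $T^*$ is Lipschitz on $[0,|W|]$, it vanishes at $|W|$, and the \emph{defect}
\[
e(a):=1+4\pi (T^*)'(a)
\]
takes values in $[0,1]$. In particular $T\le|W|/4\pi$. If the components of $W$ are simply connected, then
\begin{equation}\label{inr}
\rho(W)\ge\sqrt{a/\pi}\,\big(1-\sqrt{2e(a)}\big)\quad\text{for a.e. $a$ with } e(a)\le\tfrac12 .
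\end{equation}
\end{lemma}

\begin{proof}
Let $\mu(k)$ and $P(k)$ be the area and perimeter of $\{T>k\}$. Take for $G$ the truncation between $k$ and $k+h$ and let $h\to0$. The isoperimetric inequality, the coarea formula and the Cauchy--Schwarz inequality give $4\pi\mu\le P^2\le-\mu\mu'$ for a.e.\ $k$. This proves the first assertions. It also gives $P^2\le4\pi a/(1-e(a))$ at $k=T^*(a)$, for a.e.\ $a$ with $e(a)<1$.

Let $S\Subset W$ be a smooth open set with perimeter $L$. Filling its holes keeps it in $W$, and neither decreases its area nor increases its perimeter. Sum the first inequality in \eqref{bonn} over the resulting components. We obtain $|S|\le rL-\pi r^2$, where $r\le\rho(W)$ is their largest inradius. Hence
\[
2\pi\rho(W)\ge L-\sqrt{L^2-4\pi|S|}.
\]
Approximate $T$ in $W^{1,1}$ by functions in $C_c^\infty(W)$. For a.e.\ $k>0$, the areas and perimeters of their superlevel sets converge along a subsequence to $\mu(k)$ and $P(k)$. This proves \eqref{inr}.
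\end{proof}

\subsection{Statement of the shape optimization problem}

Fix a smooth field $f$ on $\R^2$ with $c:=\curl f\ge0$, and a nonempty bounded open set $D$, the design region. A \emph{container} is an open set $\Omega\subset D$ with smooth boundary and connected complement. It may have several chambers, but no holes. A \emph{state} is a solution of
\begin{equation}\label{ns}
\left\{\begin{array}{ll}
-\alpha\Delta y+\mathrm{D}y\cdot y+\n p=\alpha f&\text{in }\Omega,\\
\mdiv y=0&\text{in }\Omega,\\
y=0&\text{on }\p\Omega,
\end{array}\right.
\end{equation}
in some container, extended by zero. Solutions exist and are smooth in $\overline\Omega$. If $u$ is a flow with viscosity $\nu$ and the fixed force $f$, then $y=\nu u$ solves \eqref{ns} with $\alpha=\nu^2$. So $\alpha\to0$ is also the small viscosity limit at fixed force.

Write $y=(\p_2\psi,-\p_1\psi)$ with $\psi\in H^2_0(\Omega)$, and $\omega=\curl y=-\Delta\psi$. Then
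\begin{equation}\label{vort}
-\Delta\omega+\alpha^{-1}y\cdot\n\omega=c\quad\text{in }\Omega,\qquad \int\omega^2=\int c\,\psi .
\end{equation}
Given $y_d\in L^2(D)^2$, we consider the functionals
\[
J_1(y)=\frac12\int_D|y-y_d|^2,\qquad J_2(y)=\int|\curl y|^2 .
\]
They are those of \cite{GMZ}, except that $J_1$ is integrated over $D$ and a factor $\alpha/2$ is dropped from $J_2$. We minimize $J_1$. The enstrophy $J_2$ measures the power absorbed by the fluid, and we maximize it:
\[
\E_\alpha(D):=\sup\{J_2(y):\ y\text{ is a state}\},\qquad \E_0(D):=\limsup_{\alpha\to0}\E_\alpha(D).
\]
The supremum runs over all containers in $D$ and all solutions in each.

For a disc $B$, let $\bar c$ be the mean of $c$ over circles concentric with $B$. The \emph{flywheel} $\psi_B\in H^2_0(B)$ is the solution of $\Delta^2\psi_B=\bar c$, extended by zero. A \emph{packing} is a sum $\sum_k\psi_{B^k}$ over a finite or countable family, possibly empty, of disjoint open discs $B^k\subset D$.

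We call the case $c=1$ \emph{uniform stirring}. It describes, for instance, a container with constant angular acceleration, seen in its own frame. For a disc with centre $z$ and radius $R$ we then have
\begin{equation}\label{wheel}
\psi_B=\frac{(R^2-|x-z|^2)_+^2}{64},\qquad \int\psi_B=\frac{\pi R^6}{192},
\end{equation}
and $\psi_B$ is the stream function of a solution of \eqref{ns} in $B$ for every $\alpha$.

\section{The vanishing viscosity limit}

By \eqref{vort}, the stream functions of all states are bounded in $H^2(\R^2)$, uniformly in $\alpha$. A \emph{limit flow} is a weak $H^2$ limit $\psi$ of stream functions $\psi_j$ of states, with containers $\Omega_j$ and viscosities $\alpha_j\to0$. Then $\psi_j\to\psi$ uniformly, $y_j\to y$ in $L^p$ for all $p<\infty$, and
\begin{equation}\label{energy}
J_2(y_j)\to E(\psi):=\int c\,\psi\ \ge\ \int\omega^2 .
\end{equation}
In this section $\psi$ is an arbitrary limit flow.

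\subsection{Eddies and interior estimates}

Define
\[
\hat\psi(x)=\inf\Big\{\sup_\sigma|\psi|:\ \sigma\text{ is a path from $x$ to infinity}\Big\},\qquad O=\{\hat\psi>0\}.
\]
The components of $O$ are called \emph{eddies}. The function $\hat\psi$ is continuous, satisfies $\hat\psi\ge|\psi|$, and is locally constant where $\hat\psi>|\psi|$. Outside $O$ we have $\psi=0$, and hence $\n\psi=0$ and $\omega=0$ a.e.

The corresponding functions $\hat\psi_j$ are Lipschitz, with $\n\hat\psi_j\in\{0,\pm\n\psi_j\}$ a.e., and they converge uniformly to $\hat\psi$. They vanish outside $\Omega_j$ because the complement of $\Omega_j$ is connected. So each compact subset of $O$ lies in $\Omega_j$ for large $j$, and $O\subset D$.

\begin{lemma}\label{le:int}
The vorticities $\omega_j$ are bounded in $H^1_{\rm loc}(O)$. Consequently $\omega\in H^1_{\rm loc}(O)$ and $y\cdot\n\omega=0$ in $O$.
\end{lemma}

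\begin{proof}
Let $\eta$ be a Lipschitz function vanishing near $0$, and set $\eta_j=\eta(\hat\psi_j)$. Then $\eta_j$ has compact support in $\Omega_j$, $|\n\eta_j|\le C|y_j|$, and $y_j\cdot\n\eta_j=0$. Write $\langle s\rangle=(1+s^2)^{1/2}$ and multiply \eqref{vort} by $\eta_j^2\omega_j\langle\omega_j\rangle^{p-2}$, where $1<p\le2$. The transport term integrates to zero, and Young's inequality gives
\[
\int\eta_j^2\langle\omega_j\rangle^{p-2}|\n\omega_j|^2\le C\int_{\{\eta_j\neq0\}}(1+|y_j|^2)\langle\omega_j\rangle^p .
\]
For $p=3/2$ the right side is bounded, since $y_j$ is bounded in $L^8$. Thus $\eta_j\langle\omega_j\rangle^{3/4}$ is bounded in $H^1$, and $\omega_j$ is bounded in $L^4(\{\hat\psi_j>t\})$ for each $t>0$. Now take $p=2$. For the last assertion, multiply \eqref{vort} by $\alpha_j$ and pass to the limit.
\end{proof}

It follows that $\psi\in W^{2,4}_{\rm loc}(O)\subset C^1(O)$. The critical values of a function in $W^{2,p}_{\rm loc}$, $p>2$, on a planar open set form a null set \cite{DP}. If $t\ne0$ is a regular value, then $\{\psi=t\}$ is a finite union of $C^1$ Jordan curves, which we call \emph{regular streamlines}. We denote the interior of such a curve $\gamma$ by $D_\gamma$. Note that $\overline{D_\gamma}\subset O$.

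\subsection{The Prandtl--Batchelor law}

We call $\varphi\in H^1_{\rm loc}(O)$ a \emph{first integral} if $\n\varphi$ is a scalar multiple of $\n\psi$ a.e. The vorticity is a first integral: we have $y\cdot\n\omega=0$, and on $\{\n\psi=0\}$ both $\omega$ and $\n\omega$ vanish a.e.

Near a regular streamline, a first integral is an $H^1$ function of $\psi$. So on the streamlines $\gamma$ of a.e.\ level we have $\n\varphi=-\varphi_\gamma|\n\psi|\,n$, with a constant $\varphi_\gamma$. If $\varphi\in H^1_0(O)$ and $g$ is bounded, then
\begin{equation}\label{cake}
\int g\varphi=\int_\R\ \sum_{\gamma\subset\{\psi=t\}}\varphi_\gamma\Big(\int_{D_\gamma}g\Big)\dd t .
\end{equation}
To see this, write $g=\mdiv X$ on a large disc, with $X\in W^{1,4}$. Then apply the coarea formula to $-\int X\cdot\n\varphi$.

\begin{lemma}\label{le:pb}
Near each regular streamline $\gamma$ we have $\omega=F(\psi)$ with $F\in C^1$, and
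\begin{equation}\label{pb}
-\oint_\gamma\p_n\omega=F'(\psi|_\gamma)\int_{D_\gamma}\omega=\int_{D_\gamma}c .
\end{equation}
In particular $\omega_\gamma\ge0$. Moreover $\omega\ge\omega|_\gamma$ in $D_\gamma$.
\end{lemma}

\begin{proof}
Take a thin tube of streamlines around $\gamma$. Let $\chi$ be smooth, constant near the levels of the two boundary curves of the tube, and zero at the level of the outer one. For large $j$, the function $\chi(\psi_j)$ on the tube extends by constants to a function $\varphi_j$ with compact support in $\Omega_j$ and $y_j\cdot\n\varphi_j=0$. Hence $\int\n\omega_j\cdot\n\varphi_j=\int c\varphi_j$. Lemma \ref{le:int} allows us to pass to the limit. Since $\chi$ is arbitrary, \eqref{pb} holds for a.e.\ streamline in the tube. The factor $\int_{D_\gamma}\omega=-\oint_\gamma\p_n\psi$ is continuous and nonzero, so $F\in C^1$.

By the coarea formula, \eqref{pb} and \eqref{cake},
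\begin{equation}\label{weak}
\int_O\n\omega\cdot\n\varphi=\int c\,\varphi
\end{equation}
for every first integral $\varphi$ with compact support in $O$. The choice $\varphi=\min(\omega-\omega|_\gamma,0)\one_{D_\gamma}$ gives the last assertion.
\end{proof}

\begin{lemma}\label{le:eddy}
Each eddy $U$ is an increasing union of domains $D_{\gamma_i}$, where $\psi|_{\gamma_i}\to0$ and $|\psi|$ increases inward across $\gamma_i$. In particular $U$ is simply connected and $\psi\one_U\in H^1_0(U)$. There are constants $\omega_U$ such that the function
\[
T:=\omega-\omega_U\ \text{ on each eddy }U,\qquad T:=0\ \text{ outside }O,
\]
satisfies $T\one_U\in H^1_0(U)$ and $0\le T\le\|c\|_{L^\infty(D)}|U|/4\pi$ on $U$. Finally, $T\in H^1_0(O)$, and \eqref{weak} holds for all first integrals in $H^1_0(O)$.
\end{lemma}

\begin{proof}
Let $\pm t\neq0$ be regular values, $t>0$. Then $\{\hat\psi\le t\}$ is the unbounded component of $\{|\psi|\le t\}$, and its complement is a finite union of domains $D_\gamma$. Letting $t\to0$ gives the exhaustion. The functions $(\psi-\psi|_{\gamma_i})\one_{D_{\gamma_i}}$ converge to $\psi\one_U$ in $H^1$.

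Put $T_i=(\omega-\omega|_{\gamma_i})\one_{D_{\gamma_i}}\ge0$. By \eqref{weak}, $\int|\n T_i|^2=\int cT_i$. Poincar\'e's inequality then gives $\|T_i\|_{H^1}^2\le C|U|$. So the numbers $\omega|_{\gamma_i}$ decrease to a finite limit $\omega_U$, and $T\one_U\in H^1_0(U)$. Summing over the eddies gives $T\in H^1_0(O)$. Now that $\n\omega\in L^2(O)$, the proof of \eqref{weak} applies to all first integrals in $H^1_0(O)$. The upper bound on $T$ follows from Lemma \ref{le:tal}.
\end{proof}

\section{Symmetrization approach}

We now classify the limit flows with $\psi\ge0$. This condition says that the net flux between any point and the wall is counterclockwise. It does not restrict the number of eddies or stagnation points.

\begin{theorem}\label{th:fly}
Let $\curl f\ge0$. Every limit flow with $\psi\ge0$ is a packing of flywheels. If $\curl f=1$, then conversely every packing is a limit flow.
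\end{theorem}

\begin{proof}
\emph{Step 1: regularity.} On each eddy,
\[
\int_U\omega=\lim_{i\to\infty}\oint_{\gamma_i}|\n\psi|\ge0 .
\]
These numbers add up to $\int_{\R^2}\omega=0$, so all of them vanish. Hence $|\omega_U|\le\sup T$, the vorticity is bounded, and $\psi\in C^1(\R^2)$.

\emph{Step 2: the variation inside a streamline.} Fix a direction. Let $\dot\psi$ be any weak-$*$ limit in $L^\infty$ of $(\psi^\tau-\psi)/\tau$ along a sequence $\tau\to0$. We claim that
\begin{equation}\label{claim}
\int_{D_\gamma}\dot\psi\ge0\qquad\text{for every regular streamline }\gamma .
\end{equation}
Let $t=\psi|_\gamma$, $u=\min(\psi,t)$, $v=(\psi-t)_+$ and $d=\dist(\cdot,\gamma)$. By (S2), $\psi^\tau=u^\tau+v^\tau$.

Let $\bar u\ge u$ equal $t$ in $D_\gamma$ and $u$ elsewhere. Since $\bar u=\min(\bar u+d\one_{D_\gamma},t)$, properties (S2) and (S3) give $t-\bar u^\tau\le(C\tau-d)_+$ in $D_\gamma$. By (S1),
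\[
\int_{\R^2\setminus D_\gamma}u^\tau\le\int_{\R^2\setminus D_\gamma}\bar u^\tau=\int_{\R^2\setminus D_\gamma}u+\int_{D_\gamma}(t-\bar u^\tau).
\]
Thus $\int_{D_\gamma}u^\tau\ge\int_{D_\gamma}u-O(\tau^2)$.

Next let $\underline v=v\one_{D_\gamma}\le v$. We have $\underline v=(w-1)_+$ for $w=(\underline v+1-\dist(\cdot,D_\gamma))_+$. So for small $\tau$, $\underline v^\tau\le(C\tau-d)_+$ outside $D_\gamma$. Therefore
\[
\int_{D_\gamma}v^\tau\ge\int_{D_\gamma}\underline v^\tau\ge\int_{D_\gamma}v-O(\tau^2).
\]
Adding the two estimates proves \eqref{claim}.

\emph{Step 3: local symmetry.} By \eqref{claim}, $\int_U\dot\psi\ge0$ for every eddy. Outside $O$ we have $\dot\psi\ge0$, because $\psi=0$ there. Since $\int\dot\psi=0$, it follows that $\int_U\dot\psi=0$ for every eddy. Now \eqref{cake}, \eqref{claim} and $T_\gamma=\omega_\gamma\ge0$ yield
\[
\int\omega\dot\psi=\int T\dot\psi\ge0 .
\]
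This holds for every limit $\dot\psi$, so
\[
\int|\n\psi^\tau|^2-\int|\n\psi|^2\ge2\int\omega\,(\psi^\tau-\psi)\ge-o(\tau).
\]
Together with (S3), this shows that (S4) applies to $\psi$.

\emph{Step 4: the profile.} Let $\{r<|x-z|<R\}$ be one of the annuli in (S4). The gradient of $\psi$ vanishes on its boundary. The circulation
\[
\int_{|x-z|<s}\omega=-2\pi s\,\psi'(s)
\]
is positive for $r<s<R$ and zero at $s=r$. If $r>0$, then $\omega$ has mean zero on $\{|x-z|<r\}$. The last assertion of Lemma \ref{le:pb} then gives $\omega\le0$ a.e.\ in the annulus, so the circulation could not become positive. Hence $r=0$.

Thus $\{\n\psi\ne0\}$ is a union of disjoint discs $B^k$ with their centres removed. The function $\psi-\sum_k(\psi-\psi|_{\p B^k})\one_{B^k}$ is in $H^1(\R^2)$ and has zero gradient, so it vanishes. Hence $\psi=0$ on each $\p B^k$ and outside the discs, and $B^k\subset O\subset D$. On $B^k$ the function $\psi$ is radial and belongs to $H^2_0(B^k)$, and \eqref{pb} says that $-\Delta\omega=\bar c$. So $\psi=\sum_k\psi_{B^k}$.

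For the converse, let $\Omega_j$ consist of the first $j$ discs, each shrunk by the factor $1-1/j$. For the empty packing use one disc with radius tending to zero. By \eqref{wheel}, the flywheels of these discs form a state for every $\alpha$, and they converge to the given packing.
\end{proof}

\begin{corollary}\label{co:track}
Let $\curl f=1$.
\begin{itemize}
\item[\rm(i)] As $\alpha\to0$, the infimum of $J_1$ over states with $\psi\ge0$ converges to the minimum of $J_1$ over packings.
\item[\rm(ii)] Let $y_d$ have a nonnegative stream function in $H^1_0(D)$. If this function is a packing, the infimum of $J_1$ over \emph{all} states is zero for every $\alpha$. Otherwise this infimum has a positive lower limit as $\alpha\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
For each $\alpha$, the last construction approximates any packing by states with $\psi\ge0$. Conversely, almost minimizing states have a subsequence converging to a limit flow, and $J_1$ passes to the limit. In (i) this limit is nonnegative, hence a packing. In (ii), if the costs tend to zero, the limit is the stream function of $y_d$, and Theorem \ref{th:fly} applies to it.
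\end{proof}

\section{Isoperimetric approach}

From now on $\curl f=1$, and no sign condition is imposed. Constants in this section are absolute. The upper bounds in the following theorem apply in particular to every family of steady flows in a fixed container $D$.

\begin{theorem}\label{th:iso}
Let $\curl f=1$. There are constants $\kappa,C>0$ with the following properties.
\begin{itemize}
\item[\rm(i)] If $|D|=\pi$, then
\[
\E_0(D)\le\frac{\pi}{192}-\kappa\,\big(1-\rho(D)\big).
\]
\item[\rm(ii)] If $D\subset B_1$, then
\[
\frac{\pi}{192}\,\rho(D)^6\le\liminf_{\alpha\to0}\E_\alpha(D)\le\E_0(D)\le\frac{\pi}{192}\,\rho(D)^6+C\big(1-\rho(D)\big)^{3/2}.
\]
\end{itemize}
\end{theorem}

The proof occupies the rest of the section.

\subsection{A cubic identity}

\begin{lemma}\label{le:id}
For every limit flow and every eddy $U$,
\begin{equation}\label{ids}
\int_U\psi=\int_UT\omega,\qquad \int_U(\omega^2-\omega_U^2)\,\omega\le\frac18\int_{O\setminus U}T^3 .
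\end{equation}
\end{lemma}

\begin{proof}
For the first formula take $\varphi=\psi\one_U$ in \eqref{weak} and integrate by parts.

By \eqref{pb}, the field $2\n\omega+x$ has zero flux through every regular streamline. Since $\omega$ is constant on these curves, the coarea formula gives $\int_U\omega\,(2\n\omega+x)\cdot\n\psi=0$. Also $\omega^2-\omega_U^2\in H^1_0(U)$. Hence
\[
\int_U(\omega^2-\omega_U^2)\,\omega=\int_U\n(\omega^2)\cdot\n\psi=\int_U\Delta\psi\;x\cdot\n\psi .
\]
The planar Pohozaev identity $\int\Delta\psi\;x\cdot\n\psi=0$ holds for all compactly supported $H^2$ functions. Therefore
\[
\sum_U\int_U(\omega^2-\omega_U^2)\,\omega=0 ,
\]
and the series converges absolutely. On each eddy the integrand equals $T(2\omega_U+T)(\omega_U+T)$. This is at least $-T^3/8$, whatever the value of $\omega_U$. Using this bound on all eddies but one proves the lemma.
\end{proof}

\subsection{Nearly optimal flows}

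Let $\Psi=(1-|x|^2)_+^2/64$ be the unit flywheel. A sequence of limit flows $\psi_m$, possibly with different design regions, is called \emph{nearly optimal} if $|O_m|\le\pi$ and $E(\psi_m)\to\pi/192$.

\begin{lemma}\label{le:near}
Every limit flow satisfies $E(\psi)\le|O|^3/192\pi^2$. After translations, a nearly optimal sequence has the following properties.
\begin{itemize}
\item[\rm(a)] There are eddies $U_m$ with $\rho(U_m)\to1$ and $\omega_{U_m}\to-1/8$. The rearrangement of $T_m|_{U_m}$ converges uniformly to $(\pi-a)/4\pi$.
\item[\rm(b)] $\psi_m\to\Psi$ uniformly on $\R^2$ and in $C^2_{\rm loc}(B_1)$, and $\n\psi_m(0)=0$. On compact subsets of $B_1$, for large $m$, we have $\omega_m=F_m(\psi_m)$, and $F_m'(\psi_m)\to8/(1-|x|^2)$ uniformly.
\item[\rm(c)] Let $e_m$ be the defect of $T_m|_{U_m}$ and fix $\eta>0$. For large $m$ and $0<a\le\pi-\eta$,
\begin{equation}\label{defect}
\frac1{1-e_m(a)}=\frac1{4\pi a}\oint_\gamma|\n\psi_m|\ \oint_\gamma\frac1{|\n\psi_m|},
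\end{equation}
where $\gamma$ is the streamline around the origin enclosing the area $a$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bar T$ be the mean of $T$ over $O$. By \eqref{ids} and $\int\omega=0$, we have $E=\int_O(T-\bar T)\omega$. By \eqref{energy}, $E\le2E-\int\omega^2$. Together with Lemma \ref{le:tal} for $W=O$, this gives
\begin{equation}\label{var}
E+\int_O(\omega-T+\bar T)^2\le\int_O(T-\bar T)^2=\frac1{2|O|}\iint|T^*(a)-T^*(b)|^2\dd a\dd b\le\frac{|O|^3}{192\pi^2}.
\end{equation}

Along a nearly optimal sequence it follows that $|O_m|\to\pi$ and that $T_m^*\to(\pi-a)/4\pi$ uniformly. So the defect tends to zero in $L^1$, and \eqref{inr} gives $\rho(O_m)\to1$. Let $U_m$ be the eddy containing a largest disc, and centre this disc at the origin.

The functions $T_m$ are bounded in $H^1\cap L^\infty$, and $|O_m\setminus B_1|\to0$. So they are precompact in $L^2(\R^2)$. Any limit $T_\infty$ lies in $H^1_0(B_1)$ and satisfies $\int|\n T_\infty|^2\le\int T_\infty=\pi/8$. The variational characterization of the torsion function gives $T_\infty=(1-|x|^2)_+/4$. By \eqref{var},
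\[
\omega_m\to(T_\infty-\tfrac18)\one_{B_1}=-\Delta\Psi\quad\text{in }L^2(\R^2).
\]
This proves (a). Since $\psi_m-\Psi$ vanishes outside a set of area $2\pi$, we also get $\psi_m\to\Psi$ in $H^2(\R^2)$, hence uniformly.

The vorticities are uniformly bounded on $U_m$, so $\psi_m\to\Psi$ in $C^1_{\rm loc}(B_1)$. For levels in a compact subset of $(0,1/64)$, each level set is therefore a single regular streamline close to a circle. By \eqref{pb}, $F_m'$ is the reciprocal of the mean vorticity inside that streamline. So $F_m$ converges in $C^1$ on these levels.

The vorticity of $\Psi$ is $(1-2|x|^2)/8$. Hence Lemma \ref{le:pb} gives $\omega_m\ge1/16$ inside a streamline of fixed level near the origin. On all regular streamlines there, \eqref{pb} gives $|\n\omega_m|\le16|\n\psi_m|$. Thus the $\omega_m$ are locally uniformly Lipschitz in $B_1$, and Schauder estimates give convergence in $C^2_{\rm loc}$. It follows that $\psi_m$ has just one critical point near the origin, a nondegenerate maximum. A further translation, tending to zero, moves it to $0$. The mean vorticity of $\Psi$ over $B_r$ is $(1-r^2)/8$, and (b) follows.

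For (c), choose a streamline $\gamma'$ close to the unit circle. Apply Lemma \ref{le:tal} to $(T_m-T_m|_{\gamma'})_+$ on $U_m\setminus\overline{D_{\gamma'}}$. On that set we obtain
\[
T_m\le T_m|_{\gamma'}+|U_m\setminus D_{\gamma'}|/4\pi ,
\]
which is as small as we wish. So for large $m$ the superlevel sets of $T_m|_{U_m}$ with area $a\le\pi-\eta$ are the domains $D_\gamma$. For these, $a=\oint_\gamma|\n T_m|$ and $4\pi/(1-e_m)=\oint_\gamma|\n T_m|^{-1}$. Multiplying gives \eqref{defect}.
\end{proof}

The next lemma shows that the inner streamlines are much rounder than the outer ones.

\begin{lemma}\label{le:core}
For a nearly optimal sequence put $N_m=\sup_{0<a\le3\pi/4}a\,e_m(a)$. There is a constant $C_0$ such that, for every $\eta>0$ and all large $m$,
\[
N_m\le C_0(\pi-a)^2e_m(a)\qquad\text{for }0.95\pi\le a\le\pi-\eta .
\]
\end{lemma}

\begin{proof}
It suffices to prove the inequality along a subsequence of any sequence $a_m\to\pi r^2$, where $0.95\le r^2<1$, with a constant independent of $r$. Put $\beta_m=e_m(a_m)^{1/2}$, which tends to zero. Let $\bar\psi_m$ be the mean of $\psi_m$ over circles about $0$, and let $w_m=\psi_m-\bar\psi_m$. We first show that
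\begin{equation}\label{wbound}
\|\n w_m\|_{L^\infty(B_{0.9})}\le C(1-r)\beta_m .
\end{equation}

By \eqref{defect} and \eqref{bonn}, the streamline of area $a_m$ is within $C\beta_m$ of its incircle. This circle has centre $z_m\to0$ and radius $r_m\to r$. Near it, $|\n\psi_m|\le C(1-r)$. So for unit vectors $n$,
\begin{equation}\label{bdry}
w_m(r_mn)=-\Psi'(r)\,z_m\cdot n+O\big((1-r)\beta_m\big)+o(|z_m|).
\end{equation}
Let $M_m=\|w_m\|_{L^\infty(B_{r_m})}+|z_m|+\beta_m$. We may assume $M_m>0$. Apply the mean value theorem to $F_m$ on each circle about $0$. By Lemma \ref{le:near}(b),
\[
\Delta w_m+\frac{8}{1-|x|^2}\,w_m=o(M_m)\quad\text{uniformly in }B_{r_m}.
\]
Thus $w_m/M_m$ is the sum of the harmonic extension of its boundary values and of a function that is bounded in $W^{2,4}(B_{r_m})$ and vanishes on the boundary. Along a subsequence,
\[
w_m/M_m\to w\ \text{ in }C^1_{\rm loc}(B_r),\qquad z_m/M_m\to z,\qquad\beta_m/M_m\to\beta .
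\]
The limit solves $\Delta w+8w/(1-|x|^2)=0$. Its boundary values are $-\Psi'(r)z\cdot n+h$, where $|h|\le C(1-r)\beta$.

For $k\ge1$, the Fourier coefficients $\hat w_{\pm k}(s)$ on the circle of radius $s$ are multiples of
\[
s^k\,{}_2F_1(p,q;k+1;s^2),\qquad p+q=k,\quad pq=-2,\quad q<0 .
\]
The mode $0$ vanishes by construction. The modes $\pm1$ vanish because $\n w(0)=0$, and this gives $|z|\le C\beta$. For $k\ge2$ we have $-1<q<0$, so all coefficients of the hypergeometric series after the first are negative. By Gauss's formula, its sum decreases on $[0,1]$ from $1$ to $k!/(\Gamma(1+p)\Gamma(1+q))$. These numbers are positive and tend to $1$ as $k\to\infty$. Therefore
\[
|\hat w_{\pm k}(s)|\le C(1-r)\beta\,(s/r)^k,\qquad \|w\|_{C^1(B_{0.9})}\le C(1-r)\beta .
\]
If $\beta=0$, then $w=0$ and $z=0$. By \eqref{bdry} and the decomposition above, $w_m/M_m\to0$ uniformly on $B_{r_m}$. This contradicts the definition of $M_m$. So $\beta>0$, and \eqref{wbound} follows.

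Now let $a\le3\pi/4$ and $\sigma=a^{-1/2}\|\n w_m\|_{L^\infty(B_{0.9})}$. The streamline of area $a$ is a polar graph $s=s(\theta)$ in $B_{0.9}$. On it, both $s$ and $-\p_s\psi_m$ are comparable to $\sqrt a$. Hence $|s'|\le C\sigma s$, and its length satisfies $L^2\le4\pi a(1+C\sigma^2)$. Since $\bar\psi_m''$ is bounded, the relative oscillation of $|\n\psi_m|$ along it is at most $C\sigma$. So the product of the two integrals in \eqref{defect} is at most $L^2(1+C\sigma^2)$. As $e_m\le1$, we conclude that $e_m(a)\le C\sigma^2$. With \eqref{wbound} this proves the lemma.
\end{proof}

\begin{lemma}\label{le:main}
Consider a nearly optimal sequence and drop the index $m$. Put $\delta=\int_{O\setminus U}T^3$. For large $m$ there is $A_0\le|U|$, with $A_0\to\pi$, such that
\begin{equation}\label{main}
\int_U\psi\le\frac{A_0^3}{192\pi^2}+C\delta^{1/2},\qquad \rho(U)\ge\sqrt{A_0/\pi}-C\delta^{1/4}.
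\end{equation}
\end{lemma}

\begin{proof}
Let $A=|U|$, let $T^*$ be the rearrangement of $T|_U$, and set
\[
\Lambda(a)=\int_0^a(\omega_U+T^*),\qquad\text{so that}\quad\Lambda''=-\frac{1-e}{4\pi},\quad\Lambda'(A)=\omega_U .
\]
The function $\Lambda$ is concave. By Lemma \ref{le:near}(a), it converges in $C^1$ to $a(\pi-a)/8\pi$. In particular $\Lambda'\le-1/20$ on $[3\pi/4,A]$ for large $m$. Let $A_0=\sup\{a\le A:\Lambda(a)>0\}$, so that $A_0\to\pi$.

Rearrange the integrals in \eqref{ids} and integrate by parts. This gives
\begin{equation}\label{oneD}
\int_U\psi=\frac1{4\pi}\int_0^A(1-e)\Lambda\dd a,\qquad
\frac1{2\pi}\int_0^A(1-e)\Lambda\Lambda'\dd a\le\frac\delta8 .
\end{equation}
In the second integral, the interval $(A_0,A)$ contributes a nonnegative amount. On $(0,3\pi/4)$ we have $\Lambda\Lambda'\le a/16$. Writing $I=\int_{3\pi/4}^{A_0}e\Lambda\dd a$, we obtain
\[
\frac12\Lambda(A_0)^2+\frac I{20}-N\le\frac{\pi\delta}4 .
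\]
On the other hand, $\Lambda\ge(\pi-a)/10$ on $[0.95\pi,\pi-\eta]$ for large $m$. Lemma \ref{le:core} therefore gives
\[
I\ge\frac N{10C_0}\log\frac{0.05\pi}{\eta}.
\]
Fix $\eta$ so small that this implies $N\le I/40$. Since $\Lambda(a)\ge(A_0-a)/20$ on $[3\pi/4,A_0]$, we arrive at
\begin{equation}\label{key}
\Lambda(A_0)^2+\int_{3\pi/4}^{A_0}(A_0-a)\,e(a)\dd a\le C\delta .
\end{equation}

Because $\Lambda''\ge-1/4\pi$, we have $\Lambda(a)\le a(A_0-a)/8\pi+\Lambda(A_0)$ on $[0,A_0]$. The first formula in \eqref{oneD} now gives the first bound in \eqref{main}.

Note that $\delta\to0$, since $|O\setminus U|\to0$. For small $h>\delta^{1/4}$, \eqref{key} gives $e(a)\le C\delta/h^2\le Ch^2$ on a subset of $(A_0-2h,A_0-h)$ of positive measure. By \eqref{inr}, $\rho(U)\ge\sqrt{A_0/\pi}-Ch$. Let $h$ decrease to $\delta^{1/4}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:iso}}

The lower bound in (ii) follows from \eqref{wheel}. For the upper bounds, choose a limit flow with $E=E(\psi)=\E_0(D)$. In both cases $|O|\le\pi$, so $E\le\pi/192$.

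Lemmas \ref{le:near} and \ref{le:main} hold along every nearly optimal sequence. Hence there is an absolute $\varepsilon_0>0$ such that \eqref{main} holds whenever $E\ge\pi/192-\varepsilon_0$. By decreasing $\varepsilon_0$, we can make $\pi-A_0$ and $1-\rho(U)$ as small as we wish. If $E<\pi/192-\varepsilon_0$, both upper bounds hold with suitable constants. So we may assume \eqref{main}.

(i) Let $d=\pi-A_0$. The other eddies have total area at most $d$, so $T\le d/4\pi$ on them. Hence $\delta\le Cd^4$, and by \eqref{ids},
\[
\int_{O\setminus U}\psi=\int_{O\setminus U}T\omega\le Cd^{3/2}.
\]
Since $d$ is small, \eqref{main} gives
\[
E\le\frac{(\pi-d)^3}{192\pi^2}+Cd^{3/2}\le\frac\pi{192}-\frac d{100},\qquad 1-\rho(D)\le1-\rho(U)\le Cd .
\]
This proves (i).

(ii) Now let $d=1-\rho(U)$. Since $U\subset B_1$, the eddy $U$ contains $B_{1-2d}$. So $\widetilde T=T\one_{O\setminus U}\in H^1_0(B_1)$ is supported in a ring of width $2d$. Poincar\'e's inequality and \eqref{weak} give
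\[
\|\widetilde T\|_2\le Cd\,\|\n\widetilde T\|_2,\qquad\|\n\widetilde T\|_2^2=\|\widetilde T\|_1\le Cd^{1/2}\|\widetilde T\|_2 .
\]
Thus $\|\widetilde T\|_2\le Cd^{5/2}$. Also $\widetilde T\le Cd$. It follows that $\delta\le Cd^6$ and $\int_{O\setminus U}\psi\le Cd^{5/2}$. By \eqref{main},
\[
E\le\frac\pi{192}(1-d)^6+Cd^{3/2}.
\]
The right side decreases in $d$ for small $d$, and $d\ge1-\rho(D)$. This proves (ii).\hfill$\square$

\section{Eulerian derivative and a minimax formula}

Let $V$ be a smooth vector field, and let $D_t=(\mathrm I+tV)(B_1)$ for small $t\ge0$. For $\alpha\ge0$, the Eulerian derivative of the optimal enstrophy is
\[
\mathrm d\E_\alpha(B_1;V)=\lim_{t\searrow0}\frac{\E_\alpha(D_t)-\E_\alpha(B_1)}{t}.
\]

\begin{theorem}\label{th:der}
Let $\curl f=1$. Then $\E_\alpha(B_1)=\pi/192$ for all $\alpha\ge0$, and
\begin{align}
\mathrm d\E_\alpha(B_1;V)&=\frac\pi{32}\cdot\frac1{2\pi}\oint_{\p B_1}V\cdot n\qquad\text{for every }\alpha>0,\label{lin}\\
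\mathrm d\E_0(B_1;V)&=\frac\pi{32}\,\max_{z\in\R^2}\ \min_{\p B_1}\,(V-z)\cdot n .\label{maxmin}
\end{align}
The two expressions agree only if $V\cdot n=\lambda+z\cdot n$ on $\p B_1$ for some $\lambda\in\R$ and $z\in\R^2$. The functional $\E_0$ is not shape differentiable at the disc.
\end{theorem}

\begin{proof}
\emph{Positive viscosity.} Let $\psi_t^S\in H^2_0(D_t)$ solve $\Delta^2\psi^S_t=1$, and let $E^S(t)=\int\psi^S_t$. By \eqref{vort}, every state in a container $\Omega\subset D_t$ satisfies
\begin{equation}\label{stokes}
E^S(t)-J_2(y)=\int|\Delta(\psi^S_t-\psi)|^2\ge0 .
\end{equation}
In particular $\E_\alpha(B_1)=\pi/192$. Hadamard's formula for the clamped plate gives
\[
(E^S)'(0)=\oint_{\p B_1}|\Delta\Psi|^2\,V\cdot n=\frac1{64}\oint_{\p B_1}V\cdot n .
\]
So \eqref{lin} follows if some state in $D_t$ makes the integral in \eqref{stokes} of order $t^2$.

Pull the stream function equation back to $B_1$; for the velocity this is the Piola transformation used in \cite{GMZ}. The result is a smooth equation for $(t,\psi)\in\R\times H^2_0(B_1)$ with values in $H^{-2}(B_1)$. Its linearization in $\psi$ at $(0,\Psi)$ is Fredholm of index zero. An element $\phi$ of the kernel is smooth up to the boundary and satisfies
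\[
16\alpha\,\Delta^2\phi=(1-|x|^2)\,\p_\theta\Delta\phi+8\,\p_\theta\phi .
\]
Multiply by $\chi=\phi/(1-|x|^2)$, which is smooth and vanishes on $\p B_1$. (Quotient multipliers of this kind are familiar from the study of Poiseuille flow.) The right side integrates to zero. On the left, use
\[
\Delta\phi=(1-|x|^2)\Delta\chi-4x\cdot\n\chi-4\chi,\qquad\int\Delta\chi\;x\cdot\n\chi=\frac12\oint(\p_n\chi)^2 .
\]
We find
\[
0=\int\Delta\phi\,\Delta\chi-\oint\Delta\phi\,\p_n\chi=\int(1-|x|^2)|\Delta\chi|^2+4\int|\n\chi|^2+2\oint(\p_n\chi)^2 .
\]
Hence $\phi=0$ for every $\alpha>0$. The implicit function theorem gives states in $D_t$ whose pulled-back stream functions are $\Psi+O(t)$ in $H^2$. The same is true of $\psi^S_t$. This proves \eqref{lin}.

\emph{The limit.} The substitution $\psi\mapsto\lambda^4\psi(\cdot/\lambda)$ changes the viscosity to $\lambda^4\alpha$. Hence $\E_0(\lambda D)=\lambda^6\E_0(D)$. Since $B_{1-Ct}\subset D_t\subset B_{1+Ct}$, Theorem \ref{th:iso}(ii) gives
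\[
\E_0(D_t)=\frac\pi{192}\,\rho(D_t)^6+O(t^{3/2}).
\]
The centre of a largest disc in $D_t$ has the form $tz$ with $z$ bounded. Its distance to the boundary point $n+tV(n)$ is $1+t(V(n)-z)\cdot n+O(t^2)$. Therefore
\[
\rho(D_t)=1+t\max_z\min_{\p B_1}(V-z)\cdot n+O(t^2),
\]
and \eqref{maxmin} follows.

The minimum of $(V-z)\cdot n$ equals its mean only if this function is constant, which gives the equality case. Finally, for $V=\pm(x_1,-x_2)$, formula \eqref{maxmin} gives $-\pi/32$ for both signs. So the derivative is not linear in $V$.
\end{proof}

For fixed $\alpha>0$, \eqref{lin} and scaling show that an ellipse of area $\pi$ and inradius $1-t$ loses only $o(t)$ of the optimal enstrophy. The linear remainder in Theorem \ref{th:iso}(i) thus appears only in the limit.

Several questions remain open. We do not know whether Theorem \ref{th:fly} holds without the condition $\psi\ge0$. We have not determined which limit is selected in a fixed non-circular container, nor shown that it is nonzero: the lower bound in Theorem \ref{th:iso}(ii) uses the freedom to choose the container. Domains with holes and three-dimensional flows are not covered.

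\end{document}
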